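# A Constraint-Reduced Predictor-Corrector Algorithm with Working Sets of Size $O(m\log n)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programs in dual standard form whose $n$ inequality constraints far outnumber their $m$ variables. Constraint-reduced interior-point methods build each search direction from a working set of constraints. For their constraint-reduced variant of Mehrotra's algorithm, Winternitz, Nicholls, Tits and O'Leary proved convergence to an optimal point under a linear independence assumption, and a quadratic rate when the solution is also unique. Their analysis bounds neither the number of iterations nor, on degenerate problems, the size of the working set.

We give a randomized predictor-corrector algorithm, with its own selection rule, for which both are bounded. We assume exact arithmetic, a constraint matrix of full row rank, and a given strictly dual feasible point. The working set never has more than $O(m\log n)$ members. If a solution exists, then with probability at least $1-n^{-10}$ a relative error $\varepsilon$ is reached in $O(\sqrt m\,\log n\,\log((n+\rho^*)/\varepsilon))$ iterations, where $\rho^*$ measures the slacks at a solution against the initial ones. In that case the iterates also converge almost surely to a primal-dual solution, with any preassigned q-order in $[2,3)$. No nondegeneracy, uniqueness or boundedness is assumed. After a one-time setup, and with a small probability of failure, an iteration can be implemented at expected cost $nm+m^3$ up to logarithmic factors.

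## 1 Introduction

We are concerned with the pair of linear programs

$$
\min\{c^{\mathrm T}x \mid Ax=b,\ x\ge 0\},\qquad \max\{b^{\mathrm T}y\mid A^{\mathrm T}y\le c\},\tag{1}
$$

where $A$ is $m\times n$ with columns $a_i$, $n\ge2$, and $b\neq0$. The case of interest is $n\gg m$. With $s=c-A^{\mathrm T}y$, a primal-dual interior-point iteration forms and factors the normal matrix

$$
AXS^{-1}A^{\mathrm T}=\sum_{i}\frac{x_i}{s_i}\,a_ia_i^{\mathrm T}.\tag{2}
$$

For dense $A$ this takes $O(nm^2)$ operations. A *constraint-reduced* method computes its direction from the constraints in a working set $Q$, at a cost of $O(|Q|m^2+nm)$. The total saving depends on two numbers: the size of $Q$ and the number of iterations.

Early methods of this kind are due to Dantzig and Ye [DY91], Tone [Ton93], and den Hertog, Roos and Terlaky [dHRT94]. The last of these needs $O(\sqrt q\log(1/\varepsilon))$ iterations if its working sets have at most $q$ members, but $q$ is only known to be at most $n$. Tits, Absil and Woessner [TAW06] took up constraint reduction for primal-dual methods. Winternitz, Nicholls, Tits and O'Leary [WNTO12] then analyzed rMPC\*, a constraint-reduced form of Mehrotra's predictor-corrector (MPC) algorithm [Meh92]. Their Theorem 3.8 gives convergence to an optimal point when the active constraints are linearly independent at every feasible point. Their Theorem 4.1 gives a q-quadratic rate when the iterates converge to a unique, nondegenerate solution. Their selection rule eventually puts every constraint that is active at the limit into $Q$.

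Later work in this line treats infeasible starts [HT12, LT22], rank-deficient working sets [WTA14], and quadratic programs [LT19]. The most recent of these papers [LT22] still assumes linear independence. Polynomial bounds are proved by Park and O'Leary [PO15] and by Engau and Anjos [EA17], and Park [Par16] adds superlinear convergence. To our knowledge, these analyses give no a priori bound on the working set that improves on the full problem size.

Other methods do have small working sets. Vaidya's cutting-plane method [Vai96] keeps $O(m)$ constraints, and Clarkson's method [Cla95] solves subproblems with $O(m^2)$ constraints. Their bounds on the number of rounds, however, are at least linear in $m$. Lee and Sidford [LS19] brought the iteration count down to $\sqrt m\log(1/\varepsilon)$, up to a polylogarithmic factor, and van den Brand, Lee, Sidford and Song [BLSS20] gave a primal-dual version. These methods may sample the matrix (2). They still maintain a positive weight for each of the $n$ constraints, and all of those weights enter the Newton equations.

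This paper shows that a primal-dual method can have a working set of nearly minimal size together with an iteration count of nearly $\sqrt m$ per digit. Assuming only that $A$ has full row rank and that a strictly dual feasible point is given, we prove the following for a randomized algorithm, called sMPC.

- Every iterate is strictly dual feasible. The Newton systems and the support of the primal iterate involve $O(m\log n)$ constraints, however many are active at the solution (Proposition 2.3).
- If (1) has a solution, a relative error $\varepsilon$ is reached with high probability in $O(\sqrt m\log n\log((n+\rho^*)/\varepsilon))$ iterations. Otherwise the dual objective values are almost surely unbounded (Theorem 3.7).
- If (1) has a solution, the iterates converge almost surely to one, with any preassigned q-order in $[2,3)$ (Theorem 4.1).

We know of no earlier method that combines the first two bounds. The algorithm is a new one: we prove nothing about rMPC\* itself, or about arbitrary selection rules. We also do not improve on the total operation count of [BLSS20].

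Several ingredients are borrowed. Measuring centrality by scores of leverage type follows [Vai96, LS19, BLSS20]. Soft-maximum potentials appear in [LS19, CLS19], and Newton steps with a sparse random right-hand side appear in [CLS19]. Adding weight to vectors of large score is the classical step for D-optimal design [Wyn70, Kha96]. Our first phase is the usual reversed path following [NN94]. Fast local convergence without nondegeneracy goes back, for unreduced methods, to [YGTZ93, Meh93, WZ96]. The new elements are a centrality condition that allows almost all multipliers to be exactly zero, and a rule for entering and removing constraints that preserves this condition.

We write $F$, $F^o$ and $F^*$ for the dual feasible, strictly feasible and optimal sets of (1). A capital $X$ or $S$ is the diagonal matrix of the corresponding vector, and a subscript $Q$ restricts to the indices in $Q$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean or operator norm, the Frobenius norm and the trace inner product. For $H\succ0$, $\|h\|_H^2=h^{\mathrm T}Hh$. If $w\ge0$ and $z$ vanishes wherever $w$ does, we put $|z|_w^2=\sum_{w_j>0}z_j^2/w_j$. The following facts are used throughout.

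**Lemma 1.1.** *Let $w\ge0$ and $H=\sum_jw_jv_jv_j^{\mathrm T}\succ0$. Put $\ell_j=v_j^{\mathrm T}H^{-1}v_j$ and $\ell=\max_j\ell_j$. Then:*

*(a) $|v_j^{\mathrm T}h|\le\sqrt{\ell_j}\,\|h\|_H$ for all $h$;*

*(b) $\|\sum_jz_jv_j\|_{H^{-1}}\le|z|_w$;*

*(c) if $H=I$, then $\sum_jw_j(v_j^{\mathrm T}Bv_j)^2\le\ell\|B\|_F^2$ for symmetric $B$, and $\|\sum_jz_jv_jv_j^{\mathrm T}\|_F\le\sqrt\ell\,|z|_w$.*

*Proof.* Claim (a) is the Cauchy–Schwarz inequality. The same inequality gives $\sum z_jv_j^{\mathrm T}h\le|z|_w\|h\|_H$, which is (b). For (c),

$$\sum w_j(v_j^{\mathrm T}Bv_j)^2\le\ell\sum w_j\|Bv_j\|^2=\ell\|B\|_F^2 ,$$

and hence $\sum z_jv_j^{\mathrm T}Bv_j\le\sqrt\ell\,|z|_w\|B\|_F$. □

Section 2 defines the algorithm. Section 3 gives the global analysis, and Section 4 states the local result, which is proved in the appendix. Section 5 bounds the cost of an iteration, and Section 6 concludes.

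## 2 A Constraint-Reduced Predictor-Corrector Algorithm

We make two assumptions, which are those under which rMPC\* is defined.

**Assumption 1.** The rank of $A$ is $m$.

**Assumption 2.** A point $y^0\in F^o$ is given. Its slack vector is $s^0$.

Let $\kappa>0$ be a sufficiently small absolute constant, and set

$$
\begin{gathered}
K=\lceil\kappa^{-1}\ln(n+1)\rceil,\quad \omega=\frac{\kappa}{K},\quad \eta=\frac{\kappa^2}{K},\quad T=\lceil40\kappa^{-3}K\sqrt m\rceil,\quad q=5\sqrt m\,T,\\
\nu=2\omega q,\quad t=\frac{\eta}{\sqrt\nu},\quad \theta=\frac1{50},\quad \alpha=\frac{\kappa}{50\sqrt m},\quad \Gamma_0=2^{-K}.
\end{gathered}\tag{3}
$$

Thus $q=O(m\log n)$, $\nu=O(m)$ and $1/t=O(\sqrt m\log n)$. Since $m\le n$ and $n+1\le e^{\kappa K}$, for small $\kappa$ we have

$$
4(n+1)\le2^K,\qquad (n+1)(1-\theta)^K\le\theta/m,\qquad \Gamma_0\le\alpha n^{-10}/20.\tag{4}
$$

In Section 3.1, $C$ denotes absolute constants that do not depend on $\kappa$.

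### 2.1 A one-sided measure of centrality

To work on a compact set, let

$$\rho(y)=\sum_{i=1}^n\frac{c_i-a_i^{\mathrm T}y}{s_i^0},$$

and append the constraint $\rho(y)\le R$, where $R\ge2n$ is adjusted by the algorithm. This constraint has index $n+1$, column $a_{n+1}=-\sum_{i\le n}a_i/s_i^0$, and slack $s_{n+1}=R-\rho(y)$. By Assumption 1, the set $F_R=\{y\in F\mid\rho(y)\le R\}$ is compact. From now on $A$, $x$ and $s$ include the index $n+1$. The sets $F$, $F^o$ and $F^*$ still refer to (1).

Given $y$ with $s>0$ and weights $w\ge0$, define

$$
v_j=\frac{a_j}{s_j},\quad \beta=\sum_jw_jv_j,\quad H=\sum_jw_jv_jv_j^{\mathrm T},\quad \ell_j=v_j^{\mathrm T}H^{-1}v_j,\quad \Gamma(y,w)=\sum_j\ell_j^K .\tag{5}
$$

The *score* $\ell_j$ is defined for every constraint, including those of weight zero. If $\beta=b/\mu$ with $\mu>0$, then

$$
x_j=\mu w_j/s_j\tag{6}
$$

satisfies $Ax=b$, the gap is $x^{\mathrm T}s=\mu\sum_jw_j$, and the matrix (2) is $\mu H$.

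The algorithm maintains $\Gamma\le1$, so that all scores are at most one. By Lemma 1.1(a), the ellipsoid $\|h\|_H\le1$ about $y$ then satisfies all the constraints, although $H$ is built from the working set alone. No lower bound is placed on any product $x_js_j$.

### 2.2 A constraint reduction mechanism

A constraint enters the working set by being drawn at random, with probability proportional to the $K$th power of its score. Each draw issues a *ticket* $(j,l)$, consisting of the index $j$ and a remaining life $l$, initially $T$. A list $\mathcal T$ of tickets, with repetitions allowed, defines the caps

$$
\operatorname{cap}_j(\mathcal T)=2\omega\sum_{(j,l)\in\mathcal T}(l/T)^2 .
$$

To *age* the list is to lower every life by one and delete the tickets that reach zero. Weights are clipped to their caps, so a constraint leaves when its last ticket expires. The quadratic profile makes the clipping a small perturbation (Lemma 2.2).

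A *state* is a triple $(y,w,\mathcal T)$ with

$$
s>0,\qquad 0\le w\le\operatorname{cap}(\mathcal T),\qquad |\mathcal T|\le q,\qquad H\succ0,\qquad\Gamma(y,w)\le1 .
$$

In a state, $w$ has at most $q$ nonzero entries and $\sum_jw_j\le\nu$. Hence $\|\beta\|_{H^{-1}}\le\sqrt\nu$ by Lemma 1.1(b).

The initial state comes from a standard design procedure [Kha96, KY05].

**Lemma 2.1.** *In $O(nm^2\log 2m)$ operations one can compute $w^0$ and $\mathcal T^0$ such that, for every $R\ge2n$, $(y^0,w^0,\mathcal T^0)$ is a state with $\Gamma\le\Gamma_0$, $w^0_{n+1}=0$ and $|\mathcal T^0|\le\sqrt m\,T$.*

*Proof.* Apply QR factorization with column pivoting to $[v_1,\dots,v_n]$, and divide each row of the triangular factor by its pivot. This is a change of coordinates, so it leaves the scores unchanged. In the new coordinates the $m$ pivot vectors have determinant one, and $\|v_j\|^2\le m$ for all $j\le n$.

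Give the pivot vectors weight one and the others weight zero. While some $j\le n$ has $\ell_j>3$, multiply $w$ by $1-\frac1{2m}$ and add one to $w_j$. The total weight stays at most $2m$, so $\det H\le(\operatorname{tr}H/m)^m\le(2m)^m$. Each update multiplies $\det H$ by at least $\frac12(1+\ell_j)>2$. There are therefore at most $m\log_2(2m)$ updates, each costing $O(nm)$ by the Sherman–Morrison formula.

Put $w^0=12w$, so that $\ell_j\le1/4$ for $j\le n$. Since $v_{n+1}=-\sum_{j\le n}v_j/(R-n)$, also $\ell_{n+1}\le1/4$. Thus $\Gamma\le(n+1)4^{-K}\le\Gamma_0$. Finally, issue $\lceil w^0_j/(2\omega)\rceil$ tickets of life $T$ to each $j$. Their number is at most $12m/\omega+m\log_2(4m)\le\sqrt m\,T$. □

### 2.3 Statement of the algorithm

The algorithm runs in *stages*, one for each value of $R$. A stage starts from the state of Lemma 2.1, in *Phase I*, during which $\beta$ is driven toward zero. In *Phase II* we have $\beta=b/\mu$, and $x$ is given by (6). The first stage has $R=2n$.

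**Iteration sMPC.**

**Parameters.** $\lambda\in[1,2)$ and the quantities (3).

**Data.** A state $(y,w,\mathcal T)$, the bound $R$, the phase, and, in Phase II, $\mu$.

**Step 1** (long step, Phase II only). Let $Q=\{j\mid w_j>0\}$. Solve the reduced Newton system

$$
A_Q\Delta x_Q=0,\qquad \Delta s=-A^{\mathrm T}\Delta y,\qquad S_Q\Delta x_Q+X_Q\Delta s_Q=\zeta\tag{7}
$$

with $\zeta=-X_Qs_Q$ for the predictor $(\Delta x^{\mathrm a}_Q,\Delta y^{\mathrm a})$. Solve it again with $\zeta=-\Delta X_Q^{\mathrm a}\Delta s_Q^{\mathrm a}$ for the corrector $(\Delta x^{\mathrm c}_Q,\Delta y^{\mathrm c})$. With $\sigma=\min\{1/4,\mu^\lambda\}$, set

$$
(\hat x_Q,\hat y)=(x_Q,y)+(1-\sigma)(\Delta x_Q^{\mathrm a}+\Delta x_Q^{\mathrm c},\ \Delta y^{\mathrm a}+\Delta y^{\mathrm c}),
$$

and $\hat x_j=0$ for $j\notin Q$. If $\hat x_Q>0$ and $\hat s>0$, put

$$\hat\mu=\max_{j\in Q}\hat x_j\hat s_j/w_j,\qquad \hat w_j=\hat x_j\hat s_j/\hat\mu,$$

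and estimate $\Gamma(\hat y,\hat w)$ to within a factor of two. If moreover $\hat\mu\le\mu/2$ and the estimate is at most $2\Gamma_0$, accept $(\hat y,\hat w,\mathcal T)$ and $\hat\mu$, and go to Step 5.

**Step 2** (target). Choose $\beta^+$ as follows.

- In Phase I, if $\|\beta\|_{H^{-1}}>\eta/2$, set $\beta^+=(1-t)\beta$.
- In Phase I otherwise, set $\mu^+=2\|b\|_{H^{-1}}/\eta$ and $\beta^+=b/\mu^+$. Acceptance of this step starts Phase II.
- In Phase II, set $\mu^+=\mu/(1+t)$ and $\beta^+=b/\mu^+$.

**Step 3** (selection). Let $\mathcal T'$ be the aged list, and let $\bar w=\min\{w,\operatorname{cap}(\mathcal T')\}$. Let $\bar H$, $\bar\ell_j$ and $\bar\Gamma$ be the quantities (5) at $(y,\bar w)$, and put $\pi_j=\bar\ell_j^K/\bar\Gamma$. In coordinates in which $\bar H=I$, define $u_j=v_j/\|v_j\|$ for $v_j\ne0$, and

$$
g=\sum_j\pi_jv_j,\qquad U=\sum_j\pi_ju_ju_j^{\mathrm T},\qquad \gamma=\big(\|g\|^2+\|U\|_F^2\big)^{1/2}.
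$$

Choose any integer $M$ with $1\le M\gamma\le4$. Then draw $M$ indices independently from $\pi$. Let $r_j$ be $\omega$ times the number of draws of $j$. Let $\mathcal T^+$ be $\mathcal T'$ together with one new ticket for each draw.

**Step 4** (short step). Compute

$$
\Delta y=\bar H^{-1}\Big(\beta^+-\sum_j(\bar w_j+r_j)v_j\Big),\qquad p_j=-v_j^{\mathrm T}\Delta y,\tag{8}
$$

$$
y^+=y+\Delta y,\qquad w_j^+=\big(\bar w_j(1-p_j)+r_j\big)(1+p_j).\tag{9}
$$

If $\|p\|_\infty\le\theta$ and $\Gamma^+:=\Gamma(y^+,w^+)\le1$, accept $(y^+,w^+,\mathcal T^+)$, together with $\mu^+$ if it was defined. Otherwise leave everything unchanged, and call the iteration *null*.

**Step 5** (bound test, Phase II only). If now $s_{n+1}<R/(4\nu+2)$, start a new stage with $R$ replaced by $R^2e^{tN}$. Here $N$ is the number of steps accepted in the stage just ended. □

We write $y^k$, and in Phase II also $x^k$ and $\mu_k$, for the values on entering Step 5 of iteration $k$. Null iterations are counted.

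**Remark 2.1.** The short step is also a primal-dual Newton step for a reduced problem. Let $Q$ be the support of $\bar w+r$, and let $\bar x_j=\mu^+\bar w_j/s_j$. In Phase II, (8)–(9) amount to a full step along the solution of

$$A_Q\Delta x_Q=b-A_Q\bar x_Q,\qquad \Delta s=-A^{\mathrm T}\Delta y,\qquad S_Q\Delta x_Q+\bar X_Q\Delta s_Q=\mu^+r_Q .$$

The sparse random vector $\mu^+r$ plays the part of the dense centering term of MPC.

**Lemma 2.2.** *In Step 3, $|w-\bar w|_w\le\eta$. Consequently $\bar H\succ0$ and $\bar\ell:=\max_j\bar\ell_j\le2$. In coordinates with $\bar H=I$, the quantities $D=H-\bar H$ and $f=\beta^+-\sum_j\bar w_jv_j$ satisfy*

$$\|D\|_F\le2\eta,\qquad\|f\|\le3\eta .$$

*Proof.* Let $j$ hold $n_j\ge1$ tickets, and write $\operatorname{cap}_j$ and $\operatorname{cap}_j'$ for its caps before and after aging. Then $\operatorname{cap}_j-\operatorname{cap}'_j\le4\omega T^{-2}\sum l$, where the sum is over these tickets. By Cauchy–Schwarz,

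$$(\operatorname{cap}_j-\operatorname{cap}'_j)^2\le8\omega n_j\operatorname{cap}_j/T^2 .$$

The ratio $\max\{w_j-\operatorname{cap}_j',0\}^2/w_j$ is nondecreasing in $w_j$, and $w_j\le\operatorname{cap}_j$. Hence $|w-\bar w|_w^2\le8\omega q/T^2\le\eta^2$.

Lemma 1.1(c) now gives $\|H^{-1/2}DH^{-1/2}\|_F\le\eta$, so $\bar H\succeq(1-\eta)H$. This yields the bounds on $\bar\ell$ and $D$. In each case of Step 2, $\|\beta^+-\beta\|_{H^{-1}}\le\eta$. With Lemma 1.1(b), it follows that $\|f\|\le2\eta/\sqrt{1-\eta}\le3\eta$. □

Since $\operatorname{tr}U=1$ and $\|v_j\|^2\le2$, we have

$$
m^{-1/2}\le\gamma\le\sqrt3 .\tag{10}
$$

So $M=\lceil1/\gamma\rceil$ is an admissible choice, and every admissible $M$ is at most $4\sqrt m$.

**Proposition 2.3.** *Under Assumptions 1 and 2, every iteration is well defined and returns a state, and $\beta=b/\mu$ throughout Phase II. In particular $y^k\in F^o$. Each Newton system and the support of each $x^k$ involve at most $q=O(m\log n)$ constraints.*

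*Proof.* An accepted long step has $\hat w\le w$, with the same support, and $A\hat x=b$. It also has $\Gamma\le4\Gamma_0\le1$.

For a short step, $s_j^+=s_j(1+p_j)$. By (8),

$$\sum_j w_j^+a_j/s_j^+=\sum_j(\bar w_j+r_j)v_j+\bar H\Delta y=\beta^+ .$$

If $\|p\|_\infty\le\theta$, then $s^+>0$, the new matrix $H^+$ is positive definite, and $0\le w^+\le\bar w+2r\le\operatorname{cap}(\mathcal T^+)$. Apart from the initial tickets, $\mathcal T^+$ contains only tickets from the current draw and from the last $T-1$ accepted short steps. Hence $|\mathcal T^+|\le\sqrt m\,T+4\sqrt m\,T=q$. Every index in a Newton system holds a ticket in $\mathcal T$ (long step) or in $\mathcal T^+$ (short step). □

## 3 Global Convergence Analysis

We first show that a short step contracts $\Gamma$ in expectation, up to a tiny additive term, so that null iterations are rare. We then count the accepted steps.

### 3.1 The effect of a short step

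Fix a state and an admissible $M$, and use coordinates with $\bar H=I$. Probabilities refer to the $M$ draws $J_1,\dots,J_M$. Indices with $v_j=0$ contribute nothing and are ignored. Put

$$
W=M\omega,\quad V=\sum_j\pi_jv_jv_j^{\mathrm T},\quad G=\sum_jr_jv_jv_j^{\mathrm T},\quad h=Wg-f,\quad P_{ji}=\bar w_i(v_i^{\mathrm T}u_j)^2 .
$$

Then $\sum_iP_{ji}=1$, $\mathbb EG=WV$ and $0\preceq V\preceq2U$. Using Lemma 2.2,

$$
\omega\le W\gamma\le4\omega,\qquad\|V\|_F\le2\gamma,\qquad \|h\|\le7\omega .\tag{11}
$$

Let $\mathcal G$ be the event that $\|p\|_\infty\le\theta$ and $\|G\|\le\theta$. We write $\ell_j^+$ for the scores at $(y^+,w^+)$.

**Lemma 3.1.** *On $\mathcal G$, for every $j$,*

$$
\ln\frac{\ell_j^+}{\bar\ell_j}\le(-2p_j+2p_j^2)+\sum_iP_{ji}(2p_i+20p_i^2)-0.9\,u_j^{\mathrm T}Gu_j .\tag{12}
$$

*Proof.* Put $z_i=-2p_i/(1+p_i)$. By (9),

$$
H^+=\sum_i\frac{\bar w_i(1-p_i)+r_i}{1+p_i}\,v_iv_i^{\mathrm T}\succeq I+Z,\qquad Z:=\sum_i\bar w_iz_iv_iv_i^{\mathrm T}+\frac{G}{1+\theta}.
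$$

Since $Z\succeq-I/2$, we have $(I+Z)^{-1}\preceq I-Z+2Z^2$. Lemma 1.1(b) and $G^2\preceq\theta G$ give

$$\|Zu_j\|^2\le2\sum_iP_{ji}z_i^2+2\theta\,u_j^{\mathrm T}Gu_j .$$

Therefore

$$
u_j^{\mathrm T}(H^+)^{-1}u_j\le1+\sum_iP_{ji}(-z_i+4z_i^2)-(1-5\theta)\,u_j^{\mathrm T}Gu_j .
$$

Here $-z_i\le2p_i$ and $4z_i^2\le20p_i^2$. Finally, $\ell_j^+/\bar\ell_j=(1+p_j)^{-2}u_j^{\mathrm T}(H^+)^{-1}u_j$. Take logarithms, and use $\ln\xi\le\xi-1$ and $-2\ln(1+p_j)\le-2p_j+2p_j^2$. □

The next lemma uses the matrix Chernoff inequality [Tro12, Theorem 1.1] in the following form. Let $G$ be a sum of independent random $m\times m$ matrices, each between $0$ and $LI$. If $\theta\ge\|\mathbb EG\|$, then $\Pr(\|G\|\ge\theta)\le m\,(e\|\mathbb EG\|/\theta)^{\theta/L}$.

**Lemma 3.2.** *For every $i$, we have $\mathbb Ep_i=v_i^{\mathrm T}h$, $\operatorname{Var}p_i\le\omega W\,v_i^{\mathrm T}Vv_i$, and*

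$$
\mathbb E\cosh(10Kp_i)-1\le CK^2\,\mathbb Ep_i^2 .\tag{13}
$$

*Moreover, $\Pr(\mathcal G^c)\le4^{-K}/2$.*

*Proof.* By (8),

$$p_i=v_i^{\mathrm T}h+\sum_{l=1}^M\omega\,v_i^{\mathrm T}(v_{J_l}-g).$$

The summands are independent, centered, and at most $4\omega$ in absolute value. This gives the mean and the variance bound. By (11), $|\mathbb Ep_i|\le10\omega$ and $\operatorname{Var}p_i\le16\omega^2$. Since $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$,

$$
\mathbb Ee^{\tau p_i}\le\exp(\tau\,\mathbb Ep_i+\tau^2\operatorname{Var}p_i)\qquad\text{for }|\tau|\le1/(4\omega).
$$

Taking $\tau=\pm10K$ gives

$$\mathbb E\cosh(10Kp_i)\le\cosh(10K\,\mathbb Ep_i)\exp(100K^2\operatorname{Var}p_i).$$

Both arguments on the right are bounded by absolute constants, because $K\omega=\kappa$. Thus (13) follows.

Taking $\tau=\pm1/(4\omega)$ gives $\Pr(|p_i|>\theta)\le2e^{3.5}e^{-\theta K/(4\kappa)}$. The matrix inequality, with $L=2\omega$ and $\|\mathbb EG\|\le8\omega$, gives $\Pr(\|G\|>\theta)\le m\,e^{-\theta K/(2\kappa)}$ for small $\kappa$. A union bound, with $n+1\le e^{\kappa K}$, completes the proof. □

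Define $\Gamma^\dagger=\min\{\Gamma^+,1\}$ if $\|p\|_\infty\le\theta$, and $\Gamma^\dagger=1$ otherwise. The value of $\Gamma$ after Step 4 is at most $\Gamma^\dagger$. In a null iteration, $\Gamma^\dagger=1$.

**Proposition 3.3.** *In every state, $\mathbb E\Gamma^\dagger\le(1-\alpha)\Gamma+4^{-K}$.*

*Proof.* We have $\mathbb E\Gamma^\dagger\le\mathbb E[1_{\mathcal G}\Gamma^+]+\Pr(\mathcal G^c)$, and Lemma 3.2 bounds the second term. We bound the first in four steps.

*(i) One score.* For $|\xi|\le\theta$, the exponent $3K(\pm2\xi+20\xi^2)$ is at most $8K|\xi|$ in absolute value. Taylor's formula therefore gives

$$
e^{3K(\pm2\xi+20\xi^2)}\le1\pm6K\xi+92K^2\xi^2e^{8K|\xi|}\le1\pm6K\xi+C\big(\cosh(10K\xi)-1\big).
$$

With $C\ge1$, the last expression is nonnegative for all real $\xi$. Also $e^{-2.7K\xi}\le1-2.7K\xi+4K^2\xi^2$ for all $\xi\ge0$.

Multiply (12) by $K$ and exponentiate. Use $e^{\xi_1+\xi_2+\xi_3}\le\frac13\sum_l e^{3\xi_l}$ to separate the three terms, and Jensen's inequality for the average with weights $P_{ji}$. Then apply the two bounds just stated. As they are nonnegative everywhere, the indicator of $\mathcal G$ may be dropped. With (13) we obtain

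$$
\begin{aligned}
\mathbb E\big[1_{\mathcal G}(\ell_j^+/\bar\ell_j)^K\big]\le1&+K\Big(-2v_j^{\mathrm T}h+2\sum_iP_{ji}v_i^{\mathrm T}h-0.9\,W u_j^{\mathrm T}Vu_j\Big)\\
&+CK^2\Big(\mathbb Ep_j^2+\sum_iP_{ji}\mathbb Ep_i^2+\mathbb E(u_j^{\mathrm T}Gu_j)^2\Big).
\end{aligned}\tag{14}
$$

Averaging the left side with weights $\pi_j$ gives $\mathbb E[1_{\mathcal G}\Gamma^+]/\bar\Gamma$. We now average the two brackets on the right.

*(ii) First-order terms.* Put

$$\pi_i'=\sum_j\pi_jP_{ji}=\bar w_i\,v_i^{\mathrm T}Uv_i,\qquad g'=\sum_i\pi_i'v_i,\qquad V'=\sum_i\pi_i'v_iv_i^{\mathrm T},\qquad\phi=\sqrt{\bar\ell}\,\|U\|_F .$$

By Lemma 1.1(c), $|\pi'|_{\bar w}\le\phi$. Parts (b) and (c) of that lemma then give $\|g'\|\le\phi$ and $\|V'\|_F\le\sqrt{\bar\ell}\,\phi\le2\gamma$.

Let $U_0$ be the part of the sum defining $U$ that comes from indices with $\bar\ell_j<(1-\theta)\bar\ell$. By (4),

$$\operatorname{tr}U_0\le(n+1)(1-\theta)^K\le\theta/m\le\theta\|U\|_F^2 .$$

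Since $V\succeq(1-\theta)\bar\ell\,(U-U_0)$ and $\|U\|\le1$, we get $\langle U,V\rangle\ge(1-\theta)^2\phi^2$. The average of the first bracket in (14) is therefore

$$
2(g'-g)^{\mathrm T}h-0.9\,W\langle U,V\rangle\le W\big(-2\|g\|^2+2\|g\|\phi-0.86\,\phi^2\big)+2(\|g\|+\phi)\|f\| .
$$

Because $2\|g\|\phi\le\frac32\|g\|^2+\frac23\phi^2$, the factor multiplying $W$ is at most

$$-\tfrac16(\|g\|^2+\phi^2)\le-\tfrac16\min\{1,\bar\ell\}\gamma^2 .$$

By (11) and Lemma 2.2, the average is at most $-\frac16\min\{1,\bar\ell\}\,\omega\gamma+C\eta\gamma$.

*(iii) Second-order terms.* By Lemma 3.2 and (11),

$$
\sum_i(\pi_i+\pi_i')\,\mathbb Ep_i^2\le h^{\mathrm T}(V+V')h+\omega W\langle V+V',V\rangle\le C\omega^2\gamma .
$$

Next, $u_j^{\mathrm T}Gu_j$ is a sum of independent terms in $[0,2\omega]$, and its mean is $Wu_j^{\mathrm T}Vu_j\le8\omega$. Its second moment is thus at most $10\,\omega W u_j^{\mathrm T}Vu_j$. The $\pi$-average of this is $10\,\omega W\langle U,V\rangle\le C\omega^2\gamma$. Combining (ii) and (iii),

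$$
\mathbb E[1_{\mathcal G}\Gamma^+]\le\bar\Gamma\Big(1-\tfrac16\min\{1,\bar\ell\}\,\kappa\gamma+C\kappa^2\gamma\Big).\tag{15}
$$

*(iv) Clipping.* We have $\ell_j=\bar\ell_j\,u_j^{\mathrm T}(I+D)^{-1}u_j\ge\bar\ell_j(1-u_j^{\mathrm T}Du_j)$. Bernoulli's inequality and Lemma 2.2 give

$$\Gamma\ge\bar\Gamma(1-K\langle U,D\rangle)\ge\bar\Gamma(1-2\kappa^2\gamma).$$

If $\bar\ell\ge1/8$, then for small $\kappa$ the right side of (15) is at most $(1-\kappa\gamma/50)\Gamma$. By (10), this is at most $(1-\alpha)\Gamma$. If $\bar\ell<1/8$, the right side of (15) is at most $2(n+1)8^{-K}$, which by (4) is at most $4^{-K}/2$. □

Let $\Gamma_k$ be the value of $\Gamma$ at the start of iteration $k$. Let $\Gamma_k^\dagger$ be the value of $\Gamma^\dagger$ in that iteration, taken to be zero if a long step is accepted.

**Lemma 3.4.** *For every $k\ge1$, $\mathbb E\Gamma_k^\dagger\le n^{-10}/4$. In particular, iteration $k$ is null with probability at most $n^{-10}/4$. Almost surely, infinitely many steps are accepted.*

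*Proof.* An accepted long step leaves $\Gamma\le4\Gamma_0$, and a new stage starts with $\Gamma\le\Gamma_0$. With Proposition 3.3, this gives $\mathbb E\Gamma_{k+1}\le(1-\alpha)\mathbb E\Gamma_k+4\Gamma_0$. By induction, $\mathbb E\Gamma_k\le4\Gamma_0/\alpha$. Hence $\mathbb E\Gamma_k^\dagger\le5\Gamma_0/\alpha\le n^{-10}/4$, by (4).

Given any past, an iteration is null with probability at most $1-\alpha+4^{-K}\le1-\alpha/2$. This proves the last claim. □

### 3.2 Counting the steps

**Lemma 3.5.** *In a Phase II state, let $\tilde y\in F_R$ have slack $\tilde s$ and satisfy $b^{\mathrm T}\tilde y\ge b^{\mathrm T}y$. Then $\tilde s_j\le(2\nu+1)s_j$ for all $j$.*

*Proof.* We have $x^{\mathrm T}\tilde s=x^{\mathrm T}s-b^{\mathrm T}(\tilde y-y)\le\nu\mu$, that is, $\sum_jw_j\tilde s_j/s_j\le\nu$. Put $\xi_j=\tilde s_j/s_j-1$. By Lemma 1.1(a),

$$
\|\xi\|_\infty^2\le\|\tilde y-y\|_H^2=\sum_jw_j\xi_j^2\le\|\xi\|_\infty\sum_jw_j(\tilde s_j/s_j+1)\le2\nu\|\xi\|_\infty .\qquad\square
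$$

When $F^*\ne\emptyset$, put

$$\Delta_0=\max_{y\in F}b^{\mathrm T}(y-y^0),\qquad \rho^*=\min_{y\in F^*}\rho(y).$$

We call $y\in F$ *$\varepsilon$-optimal* if $b^{\mathrm T}y$ is within $\varepsilon\Delta_0$ of the optimal value.

**Lemma 3.6.** *In a stage with bound $R$, the following hold.*

*(i) Phase I has at most $2+t^{-1}\ln(2\nu R/\eta)$ accepted steps.*

*(ii) Each accepted step of Phase II divides $\mu$ by at least $1+t$. If $F^*\neq\emptyset$, the first value of $\mu$ is at most $2R\Delta_0/\eta$.*

*(iii) If Step 5 does not end the stage at a Phase II point $y$, then for all $\tilde y\in F$,*
$$b^{\mathrm T}(\tilde y-y)\le\nu\mu\big(1+(4\nu+2)\rho(\tilde y)/R\big).$$

*(iv) If Step 5 ends the stage at $y$, then $b^{\mathrm T}y>b^{\mathrm T}\tilde y$ for all $\tilde y\in F_{R/2}$.*

*Proof.* In every state, $s_j\le Rs_j^0$ for $j\le n$, and $\|v_j\|_{H^{-1}}\le1$.

(i) After $N$ shrinking steps, $\beta=(1-t)^N\sum_{j\le n}w_j^0(s_j/s_j^0)v_j$. Hence $\|\beta\|_{H^{-1}}\le e^{-tN}\nu R$.

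(ii) The first claim is clear from Steps 1 and 2. If $\|d\|_H\le1$, then $|a_j^{\mathrm T}d|\le s_j\le Rs_j^0$ for $j\le n$, so $y^0+d/R\in F$. Therefore $\|b\|_{H^{-1}}\le R\Delta_0$.

(iii) Since $Ax=b$ and $\tilde s_{n+1}\ge-\rho(\tilde y)$,

$$b^{\mathrm T}(\tilde y-y)=x^{\mathrm T}s-x^{\mathrm T}\tilde s\le\nu\mu+x_{n+1}\rho(\tilde y).$$

Moreover, $x_{n+1}\le\nu\mu/s_{n+1}\le\nu\mu(4\nu+2)/R$.

(iv) Otherwise Lemma 3.5 would give $R/2\le\tilde s_{n+1}\le(2\nu+1)s_{n+1}<R/2$. □

**Theorem 3.7.** *Let Assumptions 1 and 2 hold.*

*(i) Suppose $F^*\ne\emptyset$. Then there are finitely many stages, and almost surely $b^{\mathrm T}y^k$ tends to the optimal value. For each $\varepsilon\in(0,1)$, with probability at least $1-n^{-10}$, an $\varepsilon$-optimal $y^k$ occurs within*

$$
O\Big(\sqrt m\,\log n\,\log\frac{n+\rho^*}{\varepsilon}\Big)
$$

*iterations. The implied constant is absolute.*

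*(ii) Suppose $F^*=\emptyset$. Then almost surely $\sup_kb^{\mathrm T}y^k=\infty$.*

*Proof.* (i) By Lemma 3.6(iv), a stage can end only if $R<2\rho^*$. Since $R$ is at least squared each time, there are finitely many stages. In the last one, $\mu\to0$ almost surely, by Lemmas 3.4 and 3.6(i)–(ii). Lemma 3.6(iii) then gives convergence of the objective values.

Put $\Lambda=\ln((n+\rho^*)/\varepsilon)$. Suppose a stage is still running after $N'$ accepted steps of Phase II. By Lemma 3.6(ii)–(iii), the objective error is at most

$$(1+t)^{-N'}\,\frac{2\nu}{\eta}\,\big(R+(4\nu+2)\rho^*\big)\,\Delta_0 .$$

Both $\ln\nu$ and $\ln(1/\eta)$ are $O(\ln n)$. So, with Lemma 3.6(i), a stage either ends or produces an $\varepsilon$-optimal point within $O((\Lambda+\ln R)/t)$ accepted steps.

Let $R_1,\dots,R_l$ be the bounds of the stages begun before an $\varepsilon$-optimal point appears. Let $N_i$ be the number of steps accepted in stage $i<l$. Then

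$$\ln R_{i+1}=2\ln R_i+tN_i ,$$

so $\sum_{i<l}N_i\le t^{-1}\sum_{i<l}\ln R_{i+1}\le2t^{-1}\ln R_l$.

If $l=1$, then $R_l=2n$. If $l>1$, then $R_{l-1}<2\rho^*$ and $tN_{l-1}=O(\Lambda)$. In both cases $\ln R_l=O(\Lambda)$. Thus an $\varepsilon$-optimal point surely appears within $k^*=O(\Lambda/t)$ accepted steps, where $k^*$ is not random.

By Lemma 3.4 and Markov's inequality, more than $k^*$ of the first $2k^*$ iterations are null with probability at most $n^{-10}$. This proves (i).

(ii) Here $b^{\mathrm T}y$ is unbounded above on $F$. In a stage that never ends, $\mu\to0$ almost surely. Lemma 3.6(iii) would then bound $b^{\mathrm T}\tilde y$, for every $\tilde y\in F$, by the maximum of $b^{\mathrm T}y$ over $F_R$, which is impossible. So almost surely every stage ends, and $R\to\infty$. The claim follows from Lemma 3.6(iv). □

## 4 Local Convergence

In Phase II, let $z^k=((x_1^k,\dots,x_n^k),y^k)$. The next theorem uses no assumption beyond those of Section 3. Both solution sets may be unbounded or contain more than one point, and any number of constraints may be active.

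**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $F^*\ne\emptyset$. Almost surely, all but finitely many iterations accept the long step, so that the working set is eventually constant. Moreover, $z^k$ converges to a primal-dual solution $z^*$ of (1), and there is a constant $c^*$, depending on the run, such that*

$$
\|z^{k+1}-z^*\|\le c^*\|z^k-z^*\|^{1+\lambda}\qquad\text{for all large }k.
$$

The choice $\lambda=1$ gives q-quadratic convergence. The proof is in Appendix A.

## 5 The Cost of an Iteration

An iteration factors at most three new normal matrices. Forming and factoring each takes $O(qm^2)=O(m^3\log n)$ operations. Computing all scores exactly would take $O(nm^2)$ operations and cancel this saving. We avoid that by the sketching device of Spielman and Srivastava [SS11]. We count real arithmetic operations and draws of uniform or Gaussian variables, and we exclude the one-time setup of Lemma 2.1.

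**Proposition 5.1.** *Let $\delta\in(0,1/2)$. There is an implementation that, with probability at least $1-\delta$, coincides for all $k$ with a run of sMPC. Not counting work done after a failure, the expected cost of its $k$th iteration is*

$$
O\big((nm\log^2n+m^3)\log(nk/\delta)\big).
$$

*Proof.* We allow failure probability $\delta_k=\delta/(2k^2)$ in iteration $k$. Products with $A^{\mathrm T}$ cost $O(nm)$, so only the uses of the scores need attention.

*Estimating the scores.* Let $\Omega$ be a $d\times m$ matrix with independent $N(0,1/d)$ entries. For a fixed vector $z$ and $\tau\in(0,1)$, the $\chi^2$ tail bound gives

$$\Pr\big(\big|\|\Omega z\|^2-\|z\|^2\big|>\tau\|z\|^2\big)\le2e^{-d\tau^2/8}.$$

Take $\tau=1/(2K)$ and $d=O(K^2\log(n/\delta_k))$. For a normal matrix $LL^{\mathrm T}$, put $\tilde\ell_j=\|\Omega L^{-1}v_j\|^2$. Except with probability $\delta_k/4$, every $\tilde\ell_j^K$ is within a factor two of $\ell_j^K$. The cost is $O(dnm)$. We use a fresh $\Omega$ for each of the three matrices. This supplies the estimate in Step 1.

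*Sampling.* Propose $j$ with probability proportional to $\tilde\ell_j^K$. Compute $\bar\ell_j$ exactly, in $O(m^2)$ operations, and keep $j$ with probability $\bar\ell_j^K/(2\tilde\ell_j^K)\in[1/4,1]$. The result is an exact draw from $\pi$, after at most four trials on average.

*Choosing $M$.* The number $\gamma$ is the norm of the mean of the random pair $(v_J,u_Ju_J^{\mathrm T})$, where $J\sim\pi$. This pair has squared norm at most $3$, and $\gamma^2\ge1/m$. By Chebyshev's inequality, the norm of an average of $1200m$ samples is within $\gamma/10$ of $\gamma$ with probability at least $3/4$. The median $\tilde\gamma$ of $O(\log(1/\delta_k))$ such norms has this accuracy except with probability $\delta_k/4$. Then $M=\lceil1.1/\tilde\gamma\rceil$ is admissible, by (10). The expected cost is $O(m^3\log(1/\delta_k))$. The $M$ draws of Step 3 are made afresh.

*The test $\Gamma^+\le1$.* If the estimate of $\Gamma^+$ is at most $1/2$, the test is passed. Otherwise compute $\Gamma^+$ exactly, at cost $O(nm^2)$. With an accurate estimate this happens only if $\Gamma_k^\dagger>1/4$. By Lemma 3.4, that event has probability at most $n^{-10}$, so its expected cost is negligible.

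Replacing every failed estimate by the exact value defines a run of sMPC. That run agrees with the implementation until the first failure. Since $\sum_k\delta_k\le\delta$, the claim follows. □

## 6 Conclusions

Under the two assumptions that define rMPC\*, working sets of size $O(m\log n)$ suffice for a randomized primal-dual method that needs $O(\sqrt m\log n)$ iterations per digit and converges at least quadratically on every solvable problem. The working set is within a logarithmic factor of the $m$ constraints needed for a nonsingular normal matrix.

The result is theoretical. The constants in (3) are large, rounding errors are not analyzed, and we report no experiments. Unlike rMPC\*, the algorithm prescribes its working set, uses acceptance tests, and need not increase the dual objective at every step. We do not know whether a comparable iteration bound holds with working sets of size $O(m)$.

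## A Proof of Theorem 4.1

Fix $R$, and consider the problem with $n+1$ constraints. It has a solution because $F_R$ is compact. By the Goldman–Tucker theorem [Wri97, Ch. 2], there are a solution $(x^\circ,y^\circ,s^\circ)$ and a partition $(\mathcal B,\mathcal N)$ of the indices with

$$x^\circ_{\mathcal B}>0,\quad s^\circ_{\mathcal B}=0,\qquad x^\circ_{\mathcal N}=0,\quad s^\circ_{\mathcal N}>0 .$$

Since $b\ne0$, the set $\mathcal B$ is nonempty. In this appendix we consider Phase II states with $\mu\le1$. Constants in $O(\cdot)$ may depend on the data, on $R$ and on the parameters, but not on the state.

**Lemma A.1.** *The vectors $x$ and $s$ are $O(1)$. For $j\in\mathcal B$, $s_j=O(\mu)$. For $j\in\mathcal N$, $x_j=O(\mu)$ and $1/s_j=O(1)$.*

*Proof.* Compactness of $F_R$ bounds $s$. The identity $x^{\mathrm T}s^0=x^{\mathrm T}s+b^{\mathrm T}(y-y^0)$, with $s^0_{n+1}=R-n$, bounds $x$. Since $(x-x^\circ)^{\mathrm T}(s-s^\circ)=0$,

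$$(x^\circ)^{\mathrm T}s+x^{\mathrm T}s^\circ=x^{\mathrm T}s\le\nu\mu ,$$

which gives the two $O(\mu)$ bounds. Lemma 3.5, with $\tilde y=y^\circ$, gives the last bound. □

**Lemma A.2.** *Let $A\tilde x=b$ and $\tilde s=c-A^{\mathrm T}\tilde y$, with no sign conditions, and let $\tau=\|\tilde s_{\mathcal B}\|+\|\tilde x_{\mathcal N}\|$. Then there is $d$ with $A_{\mathcal B}^{\mathrm T}d=\tilde s_{\mathcal B}$ and $\|d\|=O(\tau)$. Moreover, $\|A_{\mathcal N}\tilde x_{\mathcal N}/\mu\|_{H^{-1}}=O(\tau)$.*

*Proof.* The vector $\tilde s_{\mathcal B}=A_{\mathcal B}^{\mathrm T}(y^\circ-\tilde y)$ lies in the range of $A_{\mathcal B}^{\mathrm T}$. Take for $d$ the solution of least norm.

Similarly, $A_{\mathcal N}\tilde x_{\mathcal N}=A_{\mathcal B}(x^\circ-\tilde x)_{\mathcal B}$ lies in the range of $A_{\mathcal B}$. It therefore equals $A_{\mathcal B}z$ for some $z$ with $\|z\|=O(\tau)$. Finally, $\|a_j\|_{H^{-1}}\le s_j=O(\mu)$ for $j\in\mathcal B$. □

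**Lemma A.3.** *Put $\chi=\mu^{2-\lambda}$. If $\mu$ is small enough, the trial point of Step 1 has $\hat x_Q>0$ and $\hat s>0$, and*

$$
\begin{aligned}
&\hat s_j=\sigma(1+O(\chi))s_j, &&\hat x_j=(1+O(\mu))x_j &&(j\in\mathcal B),\\
&\hat s_j=(1+O(\mu))s_j, &&\hat x_j=\sigma(1+O(\chi))x_j &&(j\in\mathcal N).
\end{aligned}\tag{16}
$$

*Moreover, $\hat\mu=\mu^{1+\lambda}(1+O(\chi))$ and $\Gamma(\hat y,\hat w)\le(1+O(\chi))\,\Gamma(y,w)$.*

*Proof.* For all $j$, put $p_j^{\mathrm a}=-v_j^{\mathrm T}\Delta y^{\mathrm a}$ and $p_j^{\mathrm c}=-v_j^{\mathrm T}\Delta y^{\mathrm c}$. These are the relative changes of the slacks. Extend both primal directions by zero outside $Q$. Then (7) gives

$$
\begin{aligned}
H\Delta y^{\mathrm a}&=\sum_iw_iv_i, &\Delta x_j^{\mathrm a}&=-x_j(1+p_j^{\mathrm a}),\\
H\Delta y^{\mathrm c}&=-\sum_iw_ip_i^{\mathrm a}(1+p_i^{\mathrm a})v_i,\quad &\Delta x_j^{\mathrm c}&=x_j\big(p_j^{\mathrm a}(1+p_j^{\mathrm a})-p_j^{\mathrm c}\big).
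\end{aligned}
$$

*The predictor.* Apply Lemma A.2 to $(x,y)$, for which $\tau=O(\mu)$. The resulting $d$ has $v_j^{\mathrm T}d=1$ on $\mathcal B$ and $v_j^{\mathrm T}d=O(\mu)$ on $\mathcal N$. Hence

$$
H(\Delta y^{\mathrm a}-d)=A_{\mathcal N}x_{\mathcal N}/\mu-\sum_{i\in\mathcal N}w_i(v_i^{\mathrm T}d)v_i .
$$

By Lemmas A.2 and 1.1(b), $\|\Delta y^{\mathrm a}-d\|_H=O(\mu)$. All scores are at most one, so Lemma 1.1(a) gives

$$p_j^{\mathrm a}=-1+O(\mu)\ \text{ on }\mathcal B,\qquad p_j^{\mathrm a}=O(\mu)\ \text{ on }\mathcal N .$$

This includes the indices outside the working set.

*The corrector.* Apply Lemma A.2 to $\tilde x=x+\Delta x^{\mathrm a}$ and $\tilde y=y+\Delta y^{\mathrm a}$. Here $\tilde x_j=-x_jp_j^{\mathrm a}$ and $\tilde s_j=s_j(1+p_j^{\mathrm a})$, so $\tau=O(\mu^2)$. The resulting $d'$ has $v_j^{\mathrm T}d'=1+p_j^{\mathrm a}$ on $\mathcal B$ and $v_j^{\mathrm T}d'=O(\mu^2)$ on $\mathcal N$. Hence

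$$
H(\Delta y^{\mathrm c}-d')=A_{\mathcal N}\tilde x_{\mathcal N}/\mu-\sum_{i\in\mathcal B}w_i(1+p_i^{\mathrm a})^2v_i-\sum_{i\in\mathcal N}w_i\big((p_i^{\mathrm a})^2+v_i^{\mathrm T}d'\big)v_i .
$$

As before, $\|\Delta y^{\mathrm c}-d'\|_H=O(\mu^2)$. Thus $p_j^{\mathrm c}=-(1+p_j^{\mathrm a})+O(\mu^2)$ on $\mathcal B$, and $p_j^{\mathrm c}=O(\mu^2)$ on $\mathcal N$.

*The trial point.* Along the combined direction, the relative change of $s_j$ is $p_j^{\mathrm a}+p_j^{\mathrm c}$. This is $-1+O(\mu^2)$ on $\mathcal B$ and $O(\mu)$ on $\mathcal N$. The relative change of $x_j$ is $-1+(p_j^{\mathrm a})^2-p_j^{\mathrm c}$. This is $O(\mu)$ on $\mathcal B$ and $-1+O(\mu^2)$ on $\mathcal N$.

For small $\mu$ we have $\sigma=\mu^\lambda$ and $\mu^2=\sigma\chi$, which gives (16) and positivity. Since $\mu\le\chi$, it follows that $\hat\mu=\sigma\mu(1+O(\chi))$ and $\hat w_j=w_j(1+O(\chi))$.

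*The scores.* Split $H=H_{\mathcal B}+H_{\mathcal N}$ according to the partition. The matrix at the trial point satisfies

$$\hat H\succeq(1-O(\chi))(\sigma^{-2}H_{\mathcal B}+H_{\mathcal N}).$$

For $j\in\mathcal N$, this gives $\hat\ell_j\le(1+O(\chi))\ell_j$ at once. For $j\in\mathcal B$, it gives

$$
\hat\ell_j\le(1+O(\chi))\,v_j^{\mathrm T}(H_{\mathcal B}+\sigma^2H_{\mathcal N})^{-1}v_j\le(1+O(\chi))\sup_d\big(2v_j^{\mathrm T}d-d^{\mathrm T}H_{\mathcal B}d\big).
$$

The last bracket depends only on the orthogonal projection of $d$ onto the range of $A_{\mathcal B}$. So we may take $d$ in that range. For such $d$, Lemmas 1.1(a) and A.1 give

$$\|d\|=O(\|A_{\mathcal B}^{\mathrm T}d\|_\infty)=O(\mu)\|d\|_H,\qquad d^{\mathrm T}H_{\mathcal N}d=O(\|d\|^2).$$

Hence $d^{\mathrm T}H_{\mathcal B}d\ge(1-O(\mu^2))\|d\|_H^2$, and the supremum is at most $(1+O(\mu^2))\ell_j$. Summing the $K$th powers completes the proof. □

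**Lemma A.4.** *If a stage is run indefinitely, with Step 5 switched off, then almost surely only finitely many short steps are attempted.*

*Proof.* As in Lemmas 3.4 and 3.6, $\mu\to0$ almost surely. By Lemma A.3, there are $\bar\mu$ and $C_1$ such that, whenever $\mu\le\bar\mu$, the trial point of Step 1 is interior and satisfies

$$\hat\mu\le\mu/2,\qquad\Gamma(\hat y,\hat w)\le e^{C_1\chi}\,\Gamma\le2\Gamma .$$

From the first time that $\mu\le\bar\mu$, consider

$$
\Psi=\Gamma\exp(C_2\mu^{2-\lambda}),\qquad C_2=C_1/(1-2^{\lambda-2}).
$$

An accepted long step does not increase $\Psi$. The long step is accepted whenever $\Gamma\le\Gamma_0/2$, so a short step is attempted only if $\Gamma>\Gamma_0/2$. In that case Proposition 3.3 and (4) bound the expected next value of $\Gamma$ by

$$\Gamma-\alpha\Gamma_0/2+4^{-K}\le\Gamma-\alpha\Gamma_0/4 .$$

Since $\mu$ does not increase, each attempted short step lowers $\Psi$ by at least $\alpha\Gamma_0/4$ in conditional expectation. As $\Psi$ is nonnegative and starts at a bounded value, the expected number of such attempts is finite. □

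**Proof of Theorem 4.1.** By Theorem 3.7 there is a last stage, and it coincides with its continuation without Step 5. Lemma A.4 holds for each of the countably many possible values of $R$. So, almost surely, only long steps are taken from some iteration on. From then on, Lemma A.3 gives

$$\mu_{k+1}=\mu_k^{1+\lambda}(1+O(\chi_k)),\qquad \mu_{k+1}\le\mu_k/2,\qquad\sum_k\chi_k<\infty .$$

By (16) and Lemma A.1, successive values of $x^k$ and of $s^k$ differ by $O(\mu_k)$. By Assumption 1, so do those of $y^k$. Hence $(x^k,y^k)$ converges to a limit $(x^*,y^*)$, and its distance from the limit is $O(\mu_k)$. The limit is feasible for the problem with $n+1$ constraints and has zero gap.

Step 5 never ends the last stage, so $s^*_{n+1}\ge R/(4\nu+2)>0$. Complementarity gives $x^*_{n+1}=0$. Thus $z^*=((x_1^*,\dots,x_n^*),y^*)$ solves (1).

Finally, fix $j\in\mathcal B$. By Lemma A.3,

$$s_j^{k+1}/\mu_{k+1}=(1+O(\chi_k))\,s_j^k/\mu_k ,$$

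so $s_j^k/\mu_k$ has a positive limit. Since $s_j^k=a_j^{\mathrm T}(y^*-y^k)$, it follows that $\mu_k=O(\|z^k-z^*\|)$ along the run. Therefore

$$
\|z^{k+1}-z^*\|=O(\mu_{k+1})=O(\mu_k^{1+\lambda})=O(\|z^k-z^*\|^{1+\lambda}).\qquad\square
$$
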